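# Smooth Strictly Convex Norms with the Same Sets of Efficient Points

Claude

*Autonomous unpublished manuscript*

In a real space of finite dimension at least three, all the norms having the same sets of efficient points as a given smooth strictly convex norm are determined. The efficient points of the sets with at most three elements fix such a norm up to a factor, unless it belongs to an explicit family. This family contains the smooth strictly convex $l^q$-sums and depends on a function of one variable.

## INTRODUCTION

A norm assigns to each set $A$ of demand points its set of efficient points: those which cannot be brought closer to one point of $A$ without moving away from another. One may ask how much of the norm can be recovered from this assignment. For location theory, the question is whether the Pareto optimal sites reveal the distance in use.

Durier and Michelot [6] describe efficient points by means of a family of cones $Q_\delta$. In their Remark 4.5 they observe that different norms of the plane may share these cones, and hence their efficient sets. We call norms with the same efficient sets *isoefficient*. The closest earlier results known to us are the following.

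(i) In the plane all strictly convex norms are isoefficient, and so are polyhedral norms whose balls have the same vertex directions [6, 12].

(ii) In dimension at least three, only the Euclidean norms always give the closed convex hull as efficient set (Phelps [12]; see [3] for a three-point theorem of this kind). This determines one class of isoefficient norms.

(iii) Birkhoff orthogonality determines a norm up to a factor (Koldobsky [8]). For smooth strictly convex norms, this means that the *map* $\delta\mapsto Q_\delta$ determines the norm. The efficient sets depend only on the *range* of this map.

We determine the class of every smooth strictly convex norm in finite dimension at least three. There are three possibilities. The class may consist of the multiples of the norm. The space may be an $l^q$-sum, and the class is then obtained by weighting the summands of its $l^q$-decompositions. Finally, the norm may be a sum in which $1/q$ is replaced by a nonconstant function $\rho$ of the elliptic coordinates of a simplex. Up to factors, the class is then an explicit one-parameter family. No second derivatives are assumed, and nothing is assumed about the other norms of the class.

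Several tools come from elsewhere. The Hölder inequality for the new sums rests on the exponential representation of Herglotz functions [2, 7]. The passage from the sphere to a simplex is the finite-dimensional form of Lozanovskii's factorization [11]. For smooth functions of three variables and a diagonal operator, condition (8) below is the dispersionless Hirota equation of Veronese webs (see [5]), and local surfaces of the form (2) in $\mathbb R^3$ go back to Lie's work on the tetrahedral complex [10]. The answer is analogous to Levi-Civita's local description of metrics with the same geodesics [9].

Section 1 reduces the problem to a relation between differentials and constructs the new norms. Section 2 proves the main theorem, which describes the isoefficient pairs. Section 3 determines the whole class of a given norm. Section 4 gives examples.

## 1. Definitions and First Properties

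### 1.1. *Notations*

Throughout, $X$ is a real vector space of finite dimension $n$. Given a norm $\gamma$ and a nonempty set $A$, consider the inequalities $\gamma(a-x')\le\gamma(a-x)$, $a\in A$. The point $x$ belongs

- to $c_\gamma(A)$ if no $x'\ne x$ satisfies them;
- to $E_\gamma(A)$ if no $x'$ satisfies them with at least one strict;
- to $C_\gamma(A)$ if no $x'$ satisfies all of them strictly.

These are the sets of strictly efficient, efficient and weakly efficient points.

A norm is *regular* if it is strictly convex and differentiable outside $0$. We then write $S$ for its unit sphere and $p_x=d\gamma(x)$. The map $x\mapsto p_x$ is odd and constant on open rays, and it is a homeomorphism of $S$ onto the dual sphere.

Two facts will be used.

**(A)** For any norm and any finite set $A\not\ni0$, we have $0\in C_\gamma(A)$ if and only if $0\in\operatorname{co}\bigcup_{a\in A}\partial\gamma(a)$. Indeed, a vector separating $0$ strictly from this hull is the same thing as a common direction of strict descent.

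**(B)** If $\gamma$ is strictly convex, the three efficient sets coincide. For compact $A$, they consist of the points $x$ such that $A$ meets $x+Q_\delta$ for every $\delta\ne0$, where $Q_\delta=\{v:\gamma(v-t\delta)>\gamma(v)\text{ for all }t>0\}$ [6, Section 1.2 and Theorems 1.1, 2.1]. If $\gamma$ is regular, then $Q_\delta=\{0\}\cup\{v\neq0:p_v(\delta)\le0\}$.

### 1.2. *Isoefficient Norms and $Q_\delta$ Sets*

**DEFINITION 1.1.** Two norms $\gamma,\gamma'$ are *isoefficient* if $E_\gamma(A)=E_{\gamma'}(A)$ for every nonempty compact set $A$.

**THEOREM 1.1.** *Let $n\ge3$, let $\gamma$ be regular and let $\gamma'$ be any norm. The following are equivalent, and hence are equivalent to isoefficiency.*

(1) *For one of the three kinds of efficiency, $\gamma$ and $\gamma'$ give the same set whenever $A$ has at most three points.*

(2) *The norm $\gamma'$ is regular, and there is an automorphism $T$ of $X$ such that $d\gamma'(x)$ is a positive multiple of $p_x\circ T$ for every $x\ne0$.*

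(3) *For all three kinds of efficiency, $\gamma$ and $\gamma'$ give the same set whenever $A$ is compact.*

*Proof.* Under (2) the cones of $\gamma'$ are $Q'_\delta=Q_{T\delta}$, so (B) gives (3). Clearly (3) implies (1). Assume (1).

Suppose that the unit sphere of $\gamma'$ contains a segment $[m-h,m+h]$ with $h\ne0$, and take $A=\{m,-m\}$. Both $0$ and $h$ are at $\gamma'$-distance $1$ from $\pm m$. Hence $0\notin c_{\gamma'}(A)$ and $h\in E_{\gamma'}(A)\subset C_{\gamma'}(A)$. For $\gamma$ the three sets equal $[-m,m]$, which contains $0$ but not $h$. This contradicts (1). So $\gamma'$ is strictly convex, and (1) holds for weak efficiency.

A linear form $\varphi\ne0$ attains its maximum over the unit ball of $\gamma'$ at a single point $x(\varphi)$. The map $\varphi\mapsto p_{x(\varphi)}$ induces a continuous surjection $\psi$ of the projective space of $X^*$ onto itself. Three collinear points have representatives of dual $\gamma'$-norm $1$ whose convex hull contains $0$. Applying (A) to both norms, we see that their images are collinear.

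Let $Z$ be the inverse image of a hyperplane under $\psi$. It is closed, and it contains every line joining two of its points with different images. We claim that it is a projective subspace.

Suppose that $a,b\in Z$ and that a point $m$ of the line $ab$ is outside $Z$. Then $\psi(a)=\psi(b)$. Since $n\ge3$, there is $c\in Z$ with $\psi(c)\ne\psi(a)$. The lines $ca$ and $cb$ lie in $Z$, so they are distinct and avoid $m$. Take $t\in cb\setminus\{c\}$, and let $s$ be the intersection of $mt$ with $ca$; then $s\notin cb$. For $t'\in cb$ near $t$, the line $st'$ passes near $m$ and is not contained in $Z$. Hence $\psi(t')=\psi(s)$. Thus $\psi$ is locally constant on the connected set $cb\setminus\{c\}$. Continuity gives $\psi(c)=\psi(b)$, a contradiction.

It follows that each fibre of $\psi$ is a projective subspace. On a fibre, $x(\varphi)=\pm x$ for a fixed $x$, so the fibre misses the hyperplane $\{\varphi(x)=0\}$. It is therefore a point. In particular each $\partial\gamma'(x)$, $x\neq0$, is a singleton, and $\gamma'$ is regular.

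A bijection of a real projective space of dimension at least two which preserves collinearity is projective [4, Section 5.4]. Hence $d\gamma'(x)=\alpha(x)\,p_x\circ T$ for an automorphism $T$. The function $\alpha$ is continuous and never zero, and we make it positive by changing the sign of $T$ if necessary. ∎

### 1.3. *The Norms $F_\rho$*

Fix $k\ge2$ and *nodes* $r_1<\dots<r_k$. Put
$$\Delta=\Big\{y\in[0,1]^k:\sum y_i=1\Big\},\qquad \Lambda=\prod_{j=1}^{k-1}[r_j,r_{j+1}].$$
The elliptic coordinates $\lambda\in\Lambda$ of $y\in\Delta$ are defined by
$$w_y(z):=\sum_i\frac{y_i}{z-r_i}=\frac{\prod_j(z-\lambda_j)}{\prod_i(z-r_i)},\qquad\text{that is,}\qquad y_i=\frac{\prod_j(r_i-\lambda_j)}{\prod_{l\ne i}(r_i-r_l)}.\tag{1}$$
This is a homeomorphism between $\Delta$ and $\Lambda$, and a diffeomorphism between their interiors.

For a measurable function $\rho:[r_1,r_k]\to[0,1]$, define
$$s_i^\rho(\lambda)=\exp\Big(-\sum_{j<i}\int_{r_j}^{\lambda_j}\frac{\rho(t)\,dt}{r_i-t}-\sum_{j\ge i}\int_{\lambda_j}^{r_{j+1}}\frac{\rho(t)\,dt}{t-r_i}\Big),\tag{2}$$
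with $e^{-\infty}=0$. These functions are continuous from $\Lambda$ to $[0,1]$. For $\rho=1$ we get $y_i$. Hence
$$s_i^\rho\,s_i^{1-\rho}=y_i,\qquad \frac{\partial\log s_i^\rho}{\partial\lambda_j}=\frac{\rho(\lambda_j)}{\lambda_j-r_i}\quad\text{a.e.}\tag{3}$$

Up to finitely many points, the domain of integration in (2) is $\{t:(t-r_i)w_y(t)<0\}$. So, on a face of $\Delta$, the remaining $s_i^\rho$ may be computed after discarding the nodes with $y_l=0$. In particular, on the edge with indices $a<b$,
$$s_a^\rho=\exp\Big(-\int_\tau^{r_b}\frac{\rho(t)\,dt}{t-r_a}\Big),\qquad \tau=y_ar_b+y_br_a.\tag{4}$$

**DEFINITION 1.2.** The function $\rho$ is a *profile* if both $f=\rho$ and $f=1-\rho$ satisfy the following for every nondegenerate interval $J\subset[r_1,r_k]$:
$$\int_Jf>0,\qquad\text{and}\qquad\int_J\frac{f(t)\,dt}{|t-r_i|}=\infty\ \text{ if $r_i$ is an endpoint of $J$.}$$
Profiles which agree almost everywhere are identified.

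Every measurable function with values in $[\varepsilon,1-\varepsilon]$, $\varepsilon>0$, is a profile. For a profile, the numbers $y_i$, $s_i^\rho$ and $s_i^{1-\rho}$ vanish together.

**LEMMA 1.1.** *If $\rho$ is a profile, then $\sum_is_i^{1-\rho}(\lambda)\,s_i^\rho(\lambda')\le1$, with equality if and only if $\lambda=\lambda'$.*

*Proof.* Equality for $\lambda=\lambda'$ follows from (3). Let $\xi$ and $\xi'$ be the indicators of $\bigcup[r_j,\lambda_j]$ and $\bigcup[r_j,\lambda_j']$. Put $\zeta=(1-\rho)\xi+\rho\xi'$ on $[r_1,r_k]$, with $\zeta=0$ to the left of this interval and $\zeta=1$ to the right. The $i$th term of the sum is
$$m_i=\exp\int_{\mathbb R}\frac{\zeta(t)-1_{t>r_i}}{t-r_i}\,dt,$$
where the integrand is nonpositive. For $\operatorname{Im}z>0$, the function
$$G(z)=\frac1{z-r}\exp\int_{\mathbb R}\frac{\zeta(t)-1_{t>r}}{t-z}\,dt$$
does not depend on the real number $r$. It satisfies $zG(z)\to1$ at infinity, and
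$$\arg G(z)=-\int_{\mathbb R}(1-\zeta(t))\frac{\operatorname{Im}z}{|t-z|^2}\,dt\in(-\pi,0).$$
By Nevanlinna's theorem [1, Chapter 3], a holomorphic function with these two properties has the form $\int d\nu(t)/(z-t)$ for a probability measure $\nu$ on $\mathbb R$. Letting $z$ tend vertically to $r_i$ and using monotone convergence, we get
$$\nu(\{r_i\})=\lim|(z-r_i)G(z)|=m_i.$$
Thus $\sum m_i\le1$.

If equality holds, $G$ is a real rational function. The boundary values of $\arg G$ are $-\pi(1-\zeta)$ almost everywhere, so $\zeta$ is almost everywhere a step function with values $0$ and $1$. But if $\lambda_j\ne\lambda_j'$, then $\zeta$ equals $\rho$ or $1-\rho$ on the interval between them. This contradicts Definition 1.2. ∎

**PROPOSITION 1.1.** *If $\rho$ is a profile, then*
$$F_\rho(s)=\max_{\lambda\in\Lambda}\sum_is_i^{1-\rho}(\lambda)\,|s_i|$$
*is a regular norm on $\mathbb R^k$, equal to $1$ on the basis vectors. The map $s^\rho$ is a homeomorphism of $\Lambda$ onto the nonnegative part of its unit sphere, and the gradient at $s^\rho(\lambda)$ is $s^{1-\rho}(\lambda)$. The dual norm is $F_{1-\rho}$.*

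*Proof.* At the $i$th vertex of $\Delta$, both $s^\rho$ and $s^{1-\rho}$ equal the $i$th basis vector. So $F_\rho$ is a norm. By Lemma 1.1, $F_\rho(s^\rho(\lambda))=1$, and the maps $s^\rho$ and $s^{1-\rho}$ are injective. The continuous map $y\mapsto s^\rho/\sum_is_i^\rho$ sends each face of $\Delta$ into itself, so it is onto. This gives the homeomorphism and the dual norm.

The norm $F_\rho$ is the support function of the compact set of vectors $(\pm s_i^{1-\rho}(\lambda))_i$. At the point $(\varepsilon_is_i^\rho(\lambda))_i$, where $\varepsilon_i=\pm1$, the only maximizing vector is $(\varepsilon_is_i^{1-\rho}(\lambda))_i$. This follows from Lemma 1.1, since $s_i^\rho$ and $s_i^{1-\rho}$ vanish together. So $F_\rho$ is differentiable with the stated gradient. Distinct points of the sphere have distinct gradients, so the sphere contains no segment. ∎

*Remark 1.1.* For $\rho=1/q$, $1<q<\infty$, we have $s_i^\rho=y_i^{1/q}$, and $F_\rho$ is the $l^q$-norm whatever the nodes are. In general $y_i=s_i\,\partial_iF_\rho(s)$ on the sphere. Hence, by (4), the restriction of $F_\rho$ to the quadrant with indices $a<b$ determines $\rho$ on $(r_a,r_b)$.

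**DEFINITION 1.3.** Let $X=X_1\oplus\dots\oplus X_k$, $k\geq2$, with nonzero summands, projections $P_i$ and regular norms $N_i$. Let $\rho$ be a profile with nodes $r_1<\dots<r_k$. The corresponding *$\rho$-sum* is the norm
$$\gamma(x)=F_\rho\big(N_1(P_1x),\dots,N_k(P_kx)\big).$$
For $x\ne0$, define $\lambda(x)\in\Lambda$ by $N_i(P_ix)=\gamma(x)\,s_i^\rho(\lambda(x))$. For real $z\notin[r_1,r_k]$, put
$$\gamma_z(x)=\gamma(x)\exp\sum_{j=1}^{k-1}\int_{r_j}^{\lambda_j(x)}\frac{\rho(t)\,dt}{t-z},\qquad\gamma_z(0)=0.\tag{5}$$
We also put $\gamma_\infty=\gamma$.

A $\rho$-sum is regular. It is strictly convex because $F_\rho$ is strictly convex and strictly increasing in each $|s_i|$. It is differentiable because $\partial_iF_\rho=0$ where $s_i=0$.

The ratio $\gamma_z/\gamma$ equals $1$ on $X_k$ and $\exp\int_{r_1}^{r_k}\rho(t)(t-z)^{-1}dt$ on $X_1$. Hence the $\gamma_z$ are pairwise nonproportional. For $\rho=1/q$, formula (1) gives
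$$\gamma_z(x)^q=\sum_i\frac{z-r_k}{z-r_i}\,N_i(P_ix)^q.\tag{6}$$

## 2. Description of the Isoefficient Pairs

**THEOREM 2.1.** *Let $n\ge3$, let $\gamma$ be a regular norm, and let $\gamma'$ be a norm not proportional to $\gamma$. Then $\gamma$ and $\gamma'$ are isoefficient if and only if $\gamma$ can be written as a $\rho$-sum in such a way that $\gamma'$ is a multiple of one of the functions $\gamma_z$ of (5). For every $\rho$-sum, all these functions are regular norms.*

The proof occupies this section, in which $\gamma$ is always regular. For an endomorphism $R$ of $X$ and a complex number $z$, consider the function and the differential form
$$w(x,z)=p_x\big((z-R)^{-1}x\big),\qquad\eta_z(x)=\frac{p_x\circ(z-R)^{-1}}{w(x,z)}.$$
The form $\eta_z(x)$ is rational in $z$. For large $|z|$ it is defined on all of $X\setminus\{0\}$, and it is holomorphic at infinity with $\eta_\infty=d\log\gamma$. If $R=\sum r_iP_i$ is diagonalizable, with distinct eigenvalues $r_i$, then
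$$\eta_z(x)=\frac{\sum_i(p_x\circ P_i)\prod_{l\ne i}(z-r_l)}{\sum_ip_x(P_ix)\prod_{l\ne i}(z-r_l)}.\tag{7}$$

### 2.1. *Sufficiency*

**LEMMA 2.1.** *Let $n\ge2$, and let $T$ be an automorphism with $p_x(Tx)\ne0$ for all $x\ne0$. If a positive $C^1$ function $g$ on $X\setminus\{0\}$ satisfies $d\log g=p_x\circ T/p_x(Tx)$, then $g$, extended by $g(0)=0$, is a regular norm.*

*Proof.* Since $dg(x)(x)=g(x)$, the function is positively homogeneous. The form $d\log g$ is invariant under $x\mapsto-x$, so $g(-x)/g(x)$ is constant, and hence equals $1$.

The sign of $p_x(Tx)$ is constant. So $dg(x)$ and $dg(x')$ are positively proportional only if $x$ and $x'$ are. Let $g(x)=1$. At a point $x'$ maximizing $dg(x)$ over the compact set $\{g\le1\}$, the forms $dg(x')$ and $dg(x)$ are positively proportional. Hence $x'=x$. Thus $dg(x)\le g$, with equality only on the ray through $x$. So $g$ is a supremum of linear forms, and its unit ball is strictly convex. ∎

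**PROPOSITION 2.1.** *Let $\gamma$ be a $\rho$-sum and $R=\sum r_iP_i$. Then $d\log\gamma_z=\eta_z$ for every real $z\notin[r_1,r_k]$.*

*Proof.* Put $u_j=\int_{r_j}^{\lambda_j}\rho$, a continuous strictly increasing function of $\lambda_j$. On the interior of $\Lambda$, the $\log s_i^\rho$ are $C^1$ functions of $u$. Their Jacobian is the Cauchy matrix $(1/(\lambda_j-r_i))$, which has rank $k-1$. So $u$ is a $C^1$ chart on the positive part of the sphere of $F_\rho$. Where all the $P_ix$ are nonzero, we therefore have
$$d\log(N_i\circ P_i)=d\log\gamma+\sum_j\frac{du_j}{\lambda_j-r_i},\qquad p_x\circ P_i=\gamma(x)\,y_i\,d\log(N_i\circ P_i).$$
Since $w_y(\lambda_j)=0$,
$$\sum_i\frac{y_i}{(z-r_i)(\lambda_j-r_i)}=\frac{w_y(z)}{\lambda_j-z}.$$
Together with $w(x,z)=\gamma(x)w_y(z)$, this gives
$$\eta_z=d\log\gamma+\sum_j\frac{du_j}{\lambda_j-z}=d\log\gamma_z.$$

The function $w_y(z)$ does not vanish for $y\in\Delta$. So $\eta_z$, like $\log\gamma_z$, is continuous on $X\setminus\{0\}$. The points excluded above form a finite union of proper subspaces. Integrating along segments which meet this union in finitely many points, and passing to the limit, extends the identity to $X\setminus\{0\}$. ∎

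By Lemma 2.1, $\gamma_z$ is a regular norm. By Theorem 1.1 with $T=\pm(z-R)^{-1}$, it is isoefficient with $\gamma$.

### 2.2. *Admissible Operators*

**DEFINITION 2.1.** An endomorphism $R$ is *admissible* if $\eta_z$ is exact on $X\setminus\{0\}$ for all sufficiently large positive $z$.

The restriction of an admissible operator to an invariant subspace is admissible for the restricted norm. Analytic continuation gives the following principle.

**(P)** Let $R$ be admissible, let $\Gamma$ be a piecewise $C^1$ loop in $X\setminus\{0\}$, and let $D$ be a connected open neighbourhood of $\infty$ in the Riemann sphere. If $\eta_z(x)$ is continuous on $\Gamma\times D$ and holomorphic in $z$, then $\int_\Gamma\eta_z=0$ for every $z\in D$.

In particular $\eta_z$ is exact for large negative $z$, so $-R$ is admissible.

**LEMMA 2.2.** *If $n\ge3$, the admissible operators form a vector space $\mathscr S$ containing $I$. If $T$ is as in Theorem 1.1(2), then $T^{-1}\in\mathscr S$.*

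*Proof.* Since $\gamma$ is convex, its distributional Hessian on $X\setminus\{0\}$ has the form $M_x\,\mu$, where $\mu$ is a positive Radon measure and the $M_x$ are symmetric bilinear forms. Homogeneity gives $M_x(x,\cdot)=0$ for $\mu$-almost every $x$.

The usual chain rule holds, in the sense of distributions, for smooth functions of $(x,p_x)$. Indeed, the mollifications of $p$ converge locally uniformly, and their derivatives converge weakly as measures with locally bounded mass.

Let $T$ be any automorphism such that $p_x(Tx)$ never vanishes. Put $\eta=p_x\circ T/p_x(Tx)$ and $\tilde v=v-\eta(v)x$. For fixed vectors $u,v$, the chain rule gives
$$\partial_u(\eta(v))=\frac{M_x(\tilde u,T\tilde v)}{p_x(Tx)}\,\mu-\eta(u)\eta(v)\,dx.$$
As $v$ runs over $X$, the vector $T\tilde v$ runs over $\ker p_x$. Hence $\eta$ is closed if and only if $R=T^{-1}$ satisfies
$$M_x(Ru,v)=M_x(u,Rv)\quad\text{for all }u,v\in\ker p_x,\quad\text{for $\mu$-a.e. }x.\tag{8}$$
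Since $X\setminus\{0\}$ is simply connected, closed continuous forms are exact.

Condition (8) is linear in $R$ and holds for $I$. Taking $T=(z-R)^{-1}$ with $z$ large, we see that an arbitrary $R$ is admissible exactly when it satisfies (8). Finally, for $T$ as in Theorem 1.1(2), the form $\eta=d\log\gamma'$ is closed. ∎

**LEMMA 2.3.** *Let $n\ge2$ and let $R$ be admissible. Then $R$ is diagonalizable over $\mathbb R$. If $P$ is the eigenprojection of its largest or smallest eigenvalue, then for $x\ne0$*
$$Px=0\iff p_x\circ P=0.\tag{9}$$

*Proof.* Let $r$ be the largest real eigenvalue, with $r=-\infty$ if there is none. We claim that $w(x,z)>0$ for all $x\ne0$ and all $z>r$.

Otherwise, by compactness of $S$, there is a largest $z_0>r$ at which $w(\cdot,z_0)$ has a zero. For $z>z_0$, (P) and Lemma 2.1 give norms $g_z$ with $d\log g_z=\eta_z$. Normalize them by $\max_Sg_z=1$. Along a sequence $z\downarrow z_0$ they converge to a nonzero seminorm $g$. Put $T=(z_0-R)^{-1}$.

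If $g(x)>0$, a limit point $\varphi$ of the forms $dg_z(x)$ is a multiple of $p_x\circ T$, and it satisfies $\varphi(x)=g(x)$ and $|\varphi|\le g$. Hence $w(x,z_0)\ne0$, and $p_x(Tv)=0$ whenever $g(v)=0$. Such points $x$ are dense, so $g(v)=0$ forces $Tv=0$, that is, $v=0$. Thus $g$ is a norm, and $w(\cdot,z_0)$ has no zero. This contradiction proves the claim.

Since $w(x,z)<0$ for large negative $z$, the number $r$ is finite. Let $P$ be its spectral projection and $m$ the order of the pole of the resolvent at $r$. Put
$$K=\lim_{z\downarrow r}(z-r)^m(z-R)^{-1}=(R-r)^{m-1}P\ne0.$$
By the claim, $p_x(Kx)\ge0$ for all $x\neq0$. So $\gamma(e^{-tK}x)$ is nonincreasing in $t$. If $m\ge2$, then $e^{-tK}=I-tK$ is unbounded for $t\geq0$, which is impossible. Hence $m=1$ and $K=P$. Letting $t\to\infty$ gives $\gamma(x-Px)\le\gamma(x)$.

Thus $x-Px$ is the unique minimizer of $\gamma$ on $x+PX$, and (9) follows. Induction on the dimension, applied to $\ker P$, shows that $R$ is diagonalizable. For the smallest eigenvalue, use $-R$. ∎

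### 2.3. *Necessity*

We first treat simple eigenvalues. No invariance under changes of sign is assumed.

**LEMMA 2.4.** *Let $\gamma$ be a regular norm on $\mathbb R^k$, $k\ge2$, equal to $1$ on the basis vectors. If $R=\operatorname{diag}(r_1,\dots,r_k)$ is admissible, where $r_1<\dots<r_k$, then $\gamma=F_\rho$ on $[0,\infty)^k$ for a profile $\rho$ with these nodes.*

*Proof.* Write $x_i^*=\partial_i\gamma(x)$ and $y_i=x_ix_i^*$. Let $\Omega$ be the open subset of $S$ where all the $x_i$ and $x_i^*$ are positive.

*Step 1: coordinates on $\Omega$.* Let $y$ be interior to $\Delta$. A maximizer of $\sum y_i\log x_i$ over the positive part of the unit ball lies on $S$ and satisfies $x_i^*=y_i/x_i$. If $x,\bar x\in\Omega$ have the same $y$, monotonicity of the gradient gives
$$0\le\sum_i(x_i^*-\bar x_i^*)(x_i-\bar x_i)=-\sum_i\frac{y_i(x_i-\bar x_i)^2}{x_i\bar x_i},$$
so $x=\bar x$. By invariance of domain, $x\mapsto y\mapsto\lambda$ is a homeomorphism of $\Omega$ onto the interior of $\Lambda$.

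*Step 2: separation of the variables.* Restrict all forms to the $C^1$ manifold $\Omega$. There $\eta_\infty=0$, and the denominator of (7) is $\prod_j(z-\lambda_j)$. Hence there are continuous real forms $\beta_j$ such that
$$\eta_z=\sum_j\frac{\beta_j}{\lambda_j-z},\qquad d\log x_i=\eta_{r_i}=\sum_j\frac{\beta_j}{\lambda_j-r_i}.\tag{10}$$
The second equality shows that the $\beta_j$ form a basis of the cotangent space.

Near a given point of $\Omega$, the $\lambda_j$ stay in small disjoint closed discs. By (P), $\eta_z$ is exact on this neighbourhood for $z$ outside the discs. Integrating $\eta_z$ and $z\eta_z$ with respect to $z$ around the $j$th disc, we find that
$$\beta_j=du_j,\qquad\lambda_j\beta_j=dv_j$$
for some $C^1$ functions $u_j,v_j$. The $u_j$ are local coordinates. Since $dv_j=\lambda_jdu_j$, both $v_j$ and $\lambda_j$ depend locally on $u_j$ alone. By Step 1, $u_j$ is a continuous strictly monotone function of $\lambda_j$.

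*Step 3: convexity.* Increase $\lambda_j$ by a small $h>0$, keeping the other coordinates fixed. Let $\kappa\ne0$ be the increment of $u_j$, and put $a_i=1/(\lambda_j-r_i)$. By (10) and (1), the increments of $\log x_i$ and $\log y_i$ are $(a_i+o(1))\kappa$ and $(a_i+o(1))h$. Since $x_i^*=y_i/x_i$, monotonicity of the gradient gives
$$0\le\Big(\sum_iy_ia_i^2\Big)\,\kappa\,\big(h-\kappa+o(h+|\kappa|)\big).$$
For small $h$, this forces $0<\kappa\le(1+o(1))h$. This holds at every point, so $u_j$ is an increasing $1$-Lipschitz function of $\lambda_j$.

Write $du_j=\rho(\lambda_j)\,d\lambda_j$, with $0\le\rho\le1$. The germ of this measure at $t$ is locally constant on the connected slice $\{\lambda_j=t\}$. So $\rho$ is well defined almost everywhere on $[r_1,r_k]$. Integrating (10), we obtain constants $c_i>0$ such that
$$x_i=c_i\,s_i^\rho(\lambda),\qquad x_i^*=c_i^{-1}s_i^{1-\rho}(\lambda).\tag{11}$$
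Both $\lambda\mapsto x$ and $\lambda\mapsto x^*$ are injective. Hence neither $\rho$ nor $1-\rho$ vanishes almost everywhere on an interval.

*Step 4: the nodes.* By continuity, (11) gives a point of $S$ and its gradient for every $\lambda\in\Lambda$. We show, by descending induction on $i=k,\dots,2$, that both singular integrals of Definition 1.2 diverge on the left of $r_i$.

Take $\lambda_j=r_{j+1}$ for all $j\ge i-1$. By the induction hypothesis, $x_l=0$ for $l>i$. Apply (9) in the span of the first $i$ basis vectors: $x_i=0$ if and only if $x_i^*=0$. Their product $y_i$ is zero, so both vanish. For this $\lambda$, the only integral in (2) which can be infinite is the one over $(r_{i-1},r_i)$. It therefore diverges for both $\rho$ and $1-\rho$.

The right sides of $r_1,\dots,r_{k-1}$ are treated in the same way, using smallest eigenvalues. So $\rho$ is a profile. By (11) and Proposition 1.1, $\gamma(c_1s_1,\dots,c_ks_k)=F_\rho(s)$ for all $s\ge0$. Evaluation at the basis vectors gives $c_i=1$. ∎

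**PROPOSITION 2.2.** *Let $n\ge3$, and let $R\in\mathscr S$ be nonscalar, with eigenvalues $r_1<\dots<r_k$ and eigenspaces $X_i$. Then $\gamma$ is the $\rho$-sum of its restrictions to the $X_i$, for a unique profile $\rho=\rho_R$ with nodes $r_i$.*

*Proof.* Let $e=(e_1,\dots,e_k)$ be a family of unit vectors with $e_i\in X_i$. Its span is invariant under $R$. Lemma 2.4 gives a profile $\rho_e$, unique by Remark 1.1, such that
$$\gamma\Big(\sum s_ie_i\Big)=F_{\rho_e}(s)\qquad(s\ge0).$$
In particular $p_x(P_ix)>0$ whenever $P_ix\ne0$. We must show that $\rho_e$ does not depend on $e$.

Let $P_ix\ne0$. Then $r_i$ is not a root of the denominator of (7). Near $x$, the roots stay in small disjoint discs avoiding $r_i$. By (P), the form
$$\eta_{r_i}=\frac{p_x\circ P_i}{p_x(P_ix)}$$
is exact near $x$. It vanishes on $\ker P_i$. So its local primitives, and therefore the form itself, are locally constant along $\ker P_i$. Hence $\eta_{r_i}(x)=\eta_{r_i}(P_ix)$, and the restrictions of $p_x$ and $p_{P_ix}$ to $X_i$ are proportional.

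It follows that $\gamma(x)$ does not change when $P_ix$ moves along a sphere of $X_i$ centred at $0$, the other components being fixed. If $\dim X_i\ge2$, this sphere is connected, and so $\rho_e$ is independent of $e_i$.

Now fix an interval $(r_j,r_{j+1})$. By Remark 1.1, the restriction of $\rho_e$ to it depends only on $(e_j,e_{j+1})$. It also depends only on $(e_1,e_k)$. If $k\ge3$, it therefore depends on at most one vector $e_i$. The same holds if $k=2$, because one of the two eigenspaces then has dimension at least two.

If $\dim X_i\ge2$, this last dependence has already been excluded. If $\dim X_i=1$, it is excluded by the equality $\rho_{-e}=\rho_e$. ∎

*End of the proof of Theorem 2.1.* Let $\gamma'$ be isoefficient with $\gamma$, and take $T$ from Theorem 1.1. By Lemma 2.2, $R=T^{-1}$ is admissible. It is nonscalar, since the norms are not proportional. Its eigenvalues are positive, since $p_x(Tx)>0$. By Propositions 2.2 and 2.1, $\gamma$ is a $\rho_R$-sum and
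$$d\log\gamma'=\eta_0=d\log\gamma_0.$$
So $\gamma'$ is a multiple of $\gamma_0$. ∎

**COROLLARY 2.1.** *Let $\gamma$ be regular and $n\ge3$.*

(1) *If $\pm I$ are the only linear isometric involutions of $\gamma$, then $\gamma$ is determined among all norms, up to a factor, by the efficient points of the sets with at most three elements.*

(2) *The norm $\gamma$ is determined up to a factor by its efficient sets if and only if its dual norm is.*

*Proof.* For a $\rho$-sum, $I-2P_1$ is an isometric involution different from $\pm I$. The dual of a $\rho$-sum is the $(1-\rho)$-sum of the dual norms. Apply Theorems 1.1 and 2.1. ∎

## 3. The Class of a Regular Norm

A norm might be a $\rho$-sum in several ways, each contributing to its class. We show that this happens only for constant profiles. For $1<q<\infty$, an *$l^q$-decomposition* is a direct decomposition of $X$ into at least two nonzero summands such that $\gamma(x)^q=\sum\gamma(P_ix)^q$ for all $x$.

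**THEOREM 3.1.** *Let $\gamma$ be regular and $n\ge3$. Exactly one of the following cases occurs.*

(1) *The norm $\gamma$ is not a $\rho$-sum. The norms isoefficient with $\gamma$ are its positive multiples.*

(2) *The norm $\gamma$ is a $\rho$-sum with $\rho$ nonconstant. The summands are then unique. The norms isoefficient with $\gamma$ are the positive multiples of the $\gamma_z$, where $z\in(\mathbb R\cup\{\infty\})\setminus[r_1,r_k]$.*

(3) *There is an $l^q$-decomposition. The exponent $q$ is then unique. The norms isoefficient with $\gamma$ are the norms $\big(\sum a_i\gamma(P_ix)^q\big)^{1/q}$, where $a_i>0$ and $(P_i)$ runs over the $l^q$-decompositions.*

Call $R\in\mathscr S$ *generic* if it has the largest number of distinct eigenvalues occurring in $\mathscr S$. For a diagonalizable operator, this number is the rank of the family $I,R,\dots,R^{n-1}$. So the generic operators are dense in $\mathscr S$. The theorem will follow from two lemmas.

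**LEMMA 3.1.** *If a generic $R$ fails to commute with some $R'\in\mathscr S$, then $\rho_R=1/2$.*

*Proof.* Write $R=\sum r_iP_i$ and $\rho=\rho_R$. For small real $t$, the operator $R+tR'$ is diagonalizable and has exactly one eigenvalue near each $r_i$. Thus $R+tR'=\sum r_i(t)P_i(t)$, with eigenvalues and projections analytic in $t$. Since $R'$ does not commute with $R$, some derivative $\dot P=P_i'(0)$ is nonzero.

By Proposition 2.2, $(I-2P_i(t))(I-2P_i)$ is an isometry. Differentiating at $t=0$, we see that $K=\dot P(I-2P_i)\ne0$ satisfies
$$p_x(Kx)=0\qquad(x\ne0).\tag{12}$$
Differentiating $P_i(t)^2=P_i(t)$ gives $P_lKP_l=0$ for every $l$. So $P_aKP_b\ne0$ for some $a\ne b$.

Condition (12) is linear and is preserved under conjugation by the isometries $U_\varepsilon=\sum\varepsilon_lP_l$, $\varepsilon_l=\pm1$. Averaging $\varepsilon_a\varepsilon_bU_\varepsilon KU_\varepsilon$, we find that it holds for $P_aKP_b+P_bKP_a$.

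Choose unit vectors $e_l\in X_l$ with $P_aKe_b=\alpha e_a$, $\alpha>0$. At $x=\sum s_l^\rho(\lambda)e_l$, the condition becomes
$$\alpha\,s_a^{1-\rho}s_b^\rho+\beta\,s_b^{1-\rho}s_a^\rho=0,$$
where $\beta=p_{e_b}(P_bKe_a)$ does not depend on $\lambda$. The ratio of the two products is therefore constant on the interior of $\Lambda$. By (3),
$$(1-2\rho(\lambda_j))\Big(\frac1{\lambda_j-r_a}-\frac1{\lambda_j-r_b}\Big)=0$$
almost everywhere, for each $j$. Hence $\rho=1/2$. ∎

**LEMMA 3.2.** *Let $\rho,\rho'$ be profiles with nodes $(r_i)$ and $(r_i')$ such that $F_\rho=F_{\rho'}$. If $(r_i')$ is not an affine image of $(r_i)$, then $\rho$ is constant.*

*Proof.* Choose $b$ such that $(r_1',r_b',r_k')$ is not an affine image of $(r_1,r_b,r_k)$. Restricting to these three coordinates leaves the functions $\rho$ and $\rho'$ unchanged. So we may assume $k=3$.

By Remark 1.1, $s^\rho$ and $s^{\rho'}$ are the same function $s$ of $y$. At almost every interior $y$, regard its differential as the linear map $(d\log y_i)_i\mapsto(d\log s_i)_i$ of the plane $\{v:\sum y_iv_i=0\}$. By (3), the two vectors $(1/(\lambda_j-r_i))_i$, $j=1,2$, are eigenvectors with eigenvalues $\rho(\lambda_j)$. Likewise $(1/(\lambda_1'-r_i'))_i$ is an eigenvector.

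If $\rho(\lambda_1)\ne\rho(\lambda_2)$, the last vector is proportional to one of the first two. This makes $(r_i')$ an affine image of $(r_i)$, contrary to the assumption. So $\rho(\lambda_1)=\rho(\lambda_2)$ for almost every $\lambda\in\Lambda$, and $\rho$ is constant. ∎

*Proof of Theorem 3.1.* By Propositions 2.1 and 2.2, the representations of $\gamma$ as a $\rho$-sum correspond to the nonscalar operators $R\in\mathscr S$. By Remark 1.1, $\rho_R=1/q$ exactly when the eigenspaces of $R$ form an $l^q$-decomposition.

If $\dim\mathscr S=1$, Theorem 2.1 gives (1).

If $\dim\mathscr S=2$, any two nonscalar elements are related by $R'=\alpha R+\beta I$ with $\alpha\neq0$. They have the same eigenspaces. They also give the same forms $\eta_z$, after the change of parameter $z\mapsto\alpha z+\beta$. So either all the $\rho_R$ are nonconstant, and Theorem 2.1 gives (2), or all of them equal the same constant.

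Let $\dim\mathscr S\ge3$. We show that all the $\rho_R$ equal the same constant.

Suppose first that some generic $R$ commutes with all of $\mathscr S$. Each $R'\in\mathscr S$ is scalar on each eigenspace of $R$, since otherwise $R+tR'$ would have more eigenvalues for small $t\neq0$. Choose $R'$ close to $R$ and outside $\operatorname{span}(I,R)$. It has the same eigenspaces in the same order, so Lemma 3.2 gives $\rho_R=1/q$ for some $q$. The eigenspaces of every nonscalar element of $\mathscr S$ are sums of those of $R$, and so form an $l^q$-decomposition.

Otherwise, by Lemma 3.1, the eigenspaces of every generic operator form an $l^2$-decomposition. Any $R\in\mathscr S$ is a limit of generic operators. Its eigenprojections are the limits of the sums obtained by grouping theirs according to the nearest eigenvalue of $R$. The identity $\gamma(x)^2=\sum\gamma(P_ix)^2$ passes to the limit.

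Finally, suppose that all the $\rho_R$ equal $1/q$. By Theorem 2.1 and (6), every isoefficient norm has the form stated in (3). Conversely, each norm of that form satisfies Theorem 1.1(2) with $T=\sum a_iP_i$. ∎

## 4. Examples

**FIRST EXAMPLE.** *$\mathbb R^n$ with the $l^q$-norm, $n\ge3$, $1<q<\infty$.*

A diagonal operator with distinct entries is generic and has profile $1/q$. If $q\ne2$, Lemma 3.1 shows that $\mathscr S$ consists of the diagonal operators. So the isoefficient norms are exactly the norms $(\sum a_i|x_i|^q)^{1/q}$, $a_i>0$. For $q=2$, Theorem 3.1(3) gives exactly the Euclidean norms, in agreement with Phelps's theorem.

**SECOND EXAMPLE.** *Two summands.*

Let $F$ be a regular norm on $\mathbb R^2$, invariant under changes of sign and equal to $1$ on the basis vectors. Take $R=\operatorname{diag}(0,1)$. The form $\eta_z-d\log F$ is invariant under dilations and vanishes in the radial direction, so it equals $h(\theta)\,d\theta$ in polar coordinates. Invariance under $\theta\mapsto-\theta$ makes $h$ odd. Hence the form is exact, and Lemma 2.4 gives $F=F_\rho$.

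Consequently, no regular norm of the form $F(N_1(P_1x),N_2(P_2x))$ is determined up to a factor by its efficient sets.

**THIRD EXAMPLE.** *Three summands which cannot be regrouped.*

In $\mathbb R^3$, take the nodes $-1,0,1$ and $\rho(t)=\frac12+t^3-t$. This function has values in $[0.1,0.9]$, so it is a profile. By (1), the sums $\sigma_m=\lambda_1^m+\lambda_2^m$ are
$$\sigma_1=y_1-y_3,\qquad\sigma_2=\sigma_1^2+2y_2,\qquad\sigma_3=\sigma_1^3+3\sigma_1y_2.$$
Put $y_i=v_i^2$. By (2), the unit sphere of $F_\rho$ is the image of the Euclidean unit sphere under
$$v\longmapsto e^{\sigma_3/3}\Big(v_1e^{1/6-\sigma_2/2},\ v_2e^{-\sigma_1},\ v_3e^{\sigma_2/2-1/6}\Big).$$
By Theorem 3.1(2), the class of this norm is, up to factors, the one-parameter family (5). By uniqueness of the summands, the norm does not belong to either of the preceding examples in any system of linear coordinates.

**COUNTEREXAMPLE.** The assumption $n\ge3$ is necessary, since all strictly convex norms of the plane are isoefficient. Regularity cannot simply be omitted from Corollary 2.1(1) either.

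Take a regular icosahedron as unit ball. The cosine of the angle between two of its ten facet axes is $\pm1/3$ or $\pm\sqrt5/3$. The Gram determinant then shows that no three of these axes are coplanar.

Move the six pairs of opposite vertices slightly along their axes, keeping central symmetry. The cones generated by the facets do not change. Since the facet axes are in general position, neither does the set of sign patterns $(\operatorname{sgn}\varphi(\delta))_\varphi$, $\delta\ne0$, where $\varphi$ runs over the facet normals. By [6, Theorems 2.1, 3.1 and 3.2], these data determine the three efficient sets of every compact set. So all the perturbed norms are isoefficient, and they form a six-parameter family.

A linear isometry of a perturbed ball permutes the vertex rays in the same way as some symmetry of the icosahedron. The six axes are in general position, so the two maps differ by a positive scalar, which is $1$ by comparison of determinants. If the six radii are distinct, the isometry must preserve each axis, and so equals $\pm I$. Such a norm has no isometric involution other than $\pm I$, and yet its efficient sets do not determine it up to a factor.

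## References

1. N. I. Akhiezer, "The Classical Moment Problem and Some Related Questions in Analysis," Oliver & Boyd, Edinburgh, 1965.
2. N. Aronszajn and W. F. Donoghue, On exponential representations of analytic functions in the upper half-plane with positive imaginary part, *J. Analyse Math.* **5** (1956/57), 321–388.
3. C. Benítez, M. Fernández, and M. L. Soriano, Location of the Fermat–Torricelli medians of three points, *Trans. Amer. Math. Soc.* **354** (2002), 5027–5038.
4. M. Berger, "Geometry I," Springer, Berlin, 1987.
5. M. Dunajski and W. Kryński, Einstein–Weyl geometry, dispersionless Hirota equation and Veronese webs, *Math. Proc. Cambridge Philos. Soc.* **157** (2014), 139–150; arXiv:1301.0621.
6. R. Durier and C. Michelot, Sets of efficient points in a normed space, *J. Math. Anal. Appl.* **117** (1986), 506–528.
7. S. Kerov, Interlacing measures, *Amer. Math. Soc. Transl. Ser. 2* **181** (1998), 35–83.
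8. A. Koldobsky, Operators preserving orthogonality are isometries, *Proc. Roy. Soc. Edinburgh Sect. A* **123** (1993), 835–837.
9. T. Levi-Civita, Sulle trasformazioni delle equazioni dinamiche, *Ann. Mat. Pura Appl. (2)* **24** (1896), 255–300.
10. S. Lie and G. Scheffers, "Geometrie der Berührungstransformationen," Teubner, Leipzig, 1896.
11. G. Ya. Lozanovskii, On some Banach lattices, *Siberian Math. J.* **10** (1969), 419–431.
12. R. R. Phelps, Convex sets and nearest points II, *Proc. Amer. Math. Soc.* **9** (1958), 867–873.
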